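# Partially Linear Reduced-rank Regression with Many Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The normal limit of Chan, Li and Tong for the Partially Linear Reduced-rank Regression (PLRR) model needs a fixed number $m$ of responses and $r_2\le3$ nonlinear indices, and it assumes root-$T$ consistency. We construct a different estimator that allows $m$ to grow, even far beyond the sample size $T$.

We assume i.i.d. data, fixed ranks, a link of smoothness $s\ge3$, and a covariate of fixed dimension whose density is bounded above and below on a convex body. The errors have a well-conditioned covariance and satisfy a fourth-moment condition. The squared singular values of the loading matrix have a common order $\lambda$. Put $a_T^2=(T\lambda)^{-1}+m(T\lambda)^{-2}$.

If $T^{-s/r_2}\ll a_T\ll1$, the suitably tuned estimator recovers both ranks, and its index estimate is asymptotically normal at rate $a_T$. For spherical normal errors it attains the exact local minimax risk. Both ends of the range are sharp in the minimax sense. When $\lambda\asymp1$, the limiting variance changes at $m\asymp T$, and uniform consistency is lost at $m\asymp T^2$.

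## 1 Introduction

Reduced-rank regression is most attractive when there are many responses, each carrying a little information about a few common factors. In the PLRR model of Chan, Li and Tong (2004), these factors are linear in some indices of the covariate and nonlinear in $r_2$ others. Their Theorem 3.2 gives a joint normal limit for the coefficient matrices. It keeps the number of responses fixed, requires $r_2\le3$, and takes root-$T$ consistency as a hypothesis.

Related work concentrates on the number of indices. Xia (2007) and Dalalyan et al. (2008) obtain the parametric rate for three indices and, up to logarithms, four. Xia (2008) separates linear from nonlinear indices for a scalar response. Yuan et al. (2023) allow any number of indices when the design is known. The closest result for vector responses is the efficient estimator of Zhang, Zhu and Ma (2017), where the response dimension is fixed. Projected principal components (Fan et al., 2016, 2021) allow many responses, but they target factors and loadings. We know of no limit law or efficiency bound for the indices when the response dimension grows.

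Here we supply both, under the assumptions summarized in the abstract. The difficulty is that the loadings cannot be estimated consistently once $m$ is of order $T\lambda$, so they cannot be plugged into an efficient score. The indices nevertheless remain estimable, through a score that is quadratic in the responses, as long as $m=o(T^2\lambda^2)$.

Several ideas come from elsewhere:

- The rate $a_T$ has parametric counterparts in singular subspace estimation (Cai and Zhang, 2018) and in regression with many instruments (Bekker, 1994; Chao and Swanson, 2005).
- Our starting value combines projected principal components with outer products of gradients (Xia et al., 2002).
- We remove the link by regression on many series terms, as in Donald and Newey (1994) and Cattaneo et al. (2018). We also use Le Cam's discretization device, at a sequence of scales.
- The lower bounds use normal random coefficients, as in Chamberlain and Imbens (2004). They also perturb the design and the regression jointly, as in Robins et al. (2009); see Aronow and Lopatto (2026) for recent work on rough designs.

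We describe the estimator in §2 and state its properties in §3. Open questions are collected in §4, and the appendices contain the proofs.

## 2 The Model and an Estimation Method

For $Y_t\in\mathbb R^m$ and $X_t\in\mathbb R^n$, the PLRR model reads
$$Y_t=C\{DX_t+f(BX_t)\}+\epsilon_t,\qquad t=1,\dots,T.$$
Here $C$ is $m\times r_1$, $B=(I,B^*)$ is $r_2\times n$ with $1\le r_2<n$, and $DB^\top=0$.

Split $X$ into its first $r_2$ coordinates $X_1$ and the rest, $V$. Since $X_1=BX-B^*V$, a linear function of $BX$ can be absorbed into $f$, which gives
$$Y_t=CG(X_t)+\epsilon_t,\qquad G(x)=\Gamma v+f(Bx).\tag{1}$$

The pair $(C,G)$ is determined up to an invertible matrix. With many responses the leading $r_1\times r_1$ block $C_1$ of $C$ may be nearly singular, so we fix the scale of $G$ instead. When $C_1$ is invertible, the parameters in the normalization of Chan, Li and Tong are
$$C^*=C_2C_1^{-1},\qquad D=\Theta(I+B^{*\top}B^*)^{-1}(-B^{*\top},I),\qquad \Theta=C_1\Gamma.\tag{2}$$
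Here $C_2$ consists of rows $r_1+1,\dots,p$ of $C$, for a fixed $p$. If $m$ is fixed, take $p=m$. The corresponding blocks of $Y$ and $\epsilon$ carry superscripts $(1)$ and $(2)$.

Let $b=\operatorname{vec}B^*$, $H=C^\top C$ and $\Sigma=\operatorname{Var}\epsilon_t$. With $\lambda$ the order of the eigenvalues of $H$, put
$$a=a_T=\Big\{\frac1{T\lambda}+\frac m{T^2\lambda^2}\Big\}^{1/2}.\tag{3}$$

We write $|\cdot|$ for the Euclidean or Frobenius norm and $E_T$ for the sample mean. Also, $\langle u,w\rangle=E_T(uw^\top)$ and $\|u\|_T^2=E_T|u|^2$. The matrices $\mathbf Y,\mathbf E,\mathbf G$ have rows $Y_t^\top,\epsilon_t^\top,G(X_t)^\top$. A $T\times T$ matrix acts entrywise on sequences of vectors or matrices.

A trial value $\beta$ of $b$ defines a matrix $B_\beta$. Partition $\mathbb R^{r_2}$ into cubes of side $h$. Let $R_\beta$ be the projection in $\mathbb R^T$ onto the functions of $B_\beta X_t$ that are polynomials of degree less than $s$ on each cube. Let $P_\beta$ project onto the span of these functions and the coordinates of $V$, and put $Q_\beta=I-P_\beta$.

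The second tuning constant is a degree $d$. We put $L=\binom{n+d}{n}$.

**Step 1: Estimate the factors.** Let the columns of the $T\times L$ matrix $\Phi$ span the polynomials in $X_t$ of degree at most $d$, with $\Phi^\top\Phi=TI$. Let $\ell_1\ge\dots\ge\ell_L$ be the eigenvalues of $T^{-2}\Phi^\top\mathbf Y\mathbf Y^\top\Phi$. Let $\hat r_1$ count the $j$ with $\ell_j-\ell_L>(\ell_1-\ell_L)/L$. The leading $\hat r_1$ unit eigenvectors are the coefficients, in the basis $\Phi$, of a vector $\hat G$ of polynomials. Set
$$\hat H=\operatorname{diag}(\ell_j-\ell_L:j\le\hat r_1),\qquad \hat W=\hat H(\hat H+\ell_LI)^{-1}.$$

**Step 2: Find a starting value.** Let $\hat r_2$ count the eigenvalues above $1/d$ of
$$E_T\{(\nabla\hat G-E_T\nabla\hat G)^\top(\nabla\hat G-E_T\nabla\hat G)\}.$$
Write the corresponding eigenspace as the row space of $(I,\tilde B^*)$. Put $\hat\psi(x)=v^\top\otimes\partial\hat G(x)/\partial x_1^\top$.

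**Step 3: Update the indices.** For a trial value $\beta$, compute
$$u=P_\beta\hat G,\qquad \hat\tau=\frac{\operatorname{tr}(Q_\beta\mathbf Y\mathbf Y^\top)}{\operatorname{tr}Q_\beta},\qquad y=T^{-1}(\mathbf Y\mathbf Y^\top-\hat\tau I)u,\qquad\hat\Psi=Q_\beta\hat\psi,$$
$$\hat J=E_T(\hat\Psi^\top\hat W\hat H\hat\Psi),\qquad N(\beta)=\beta+\hat J^{-1}E_T(\hat\Psi^\top\hat Wy).$$
Let $[\cdot]_j$ round each coordinate to the nearest multiple of $2^{-j}$. Start from $\beta_{j_0}=[\operatorname{vec}\tilde B^*]_{j_0}$, where $j_0=\lfloor\frac12\log_2d\rfloor$, and iterate
$$\beta_{j+1}=[N(\beta_j)]_{j+1}.$$
Stop at $j_1=\lfloor\log_2(1/\hat a)\rfloor$, where $\hat a$ is (3) with $\ell_1-\ell_L$ in place of $\lambda$. The estimator is $\hat b=N(\beta_{j_1})$.

**Step 4: Estimate the other parameters.** Evaluate the quantities of Step 3 at $\beta=\beta_{j_1}$. Regress $y-\hat H\hat\psi(\hat b-\beta)$ on $V$ and the piecewise polynomials, and let $\hat\Gamma$ be the coefficient of $V$. Set
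$$\hat C^*=\langle Y^{(2)},u\rangle\langle Y^{(1)},u\rangle^{-1},\qquad\hat\Theta=\langle Y^{(1)},u\rangle\langle y,u\rangle^{-1}\hat\Gamma,$$
and obtain $\hat D$ from (2). Finally, with $\hat\Xi=\langle Q_\beta y,Q_\beta y\rangle$, put
$$\hat\Omega=T^{-1}\hat J^{-1}E_T(\hat\Psi^\top\hat W\hat\Xi\hat W\hat\Psi)\hat J^{-1}.$$

An estimate that is undefined may be given any value. The identity $Q_\beta P_\beta=0$ is central to the method, because it cancels the large mean of $\mathbf E\mathbf E^\top$ exactly in $N(\beta)$.

## 3 Asymptotic Properties of the Estimator

Throughout, $n,r_1,r_2,s$ and a constant $\kappa$ are fixed. The quantities $m\ge r_1$, $C$, $\lambda$ and the error law may depend on $T$.

Let $\|f\|_s$ be the sum of the sup norms and Lipschitz constants of the derivatives of $f$ of orders $0,\dots,s-1$. To obtain local uniformity, we also let $(B,\Gamma,f)$ depend on $T$. We require it to converge to a limit $(B_0,\Gamma_0,f_0)$, with $\|f-f_0\|_s\to0$. Write $G_0$ for the limiting factor and $U=B_0X$.

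**Condition 1:**

(i) The $X_t$ are i.i.d. on a fixed compact convex set $\mathcal X$ with nonempty interior. Their density $\pi$ satisfies $\kappa^{-1}\le\pi\le\kappa$ there.

(ii) The errors are i.i.d., centred and independent of the covariates. The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$, and $\operatorname{Var}(\epsilon^\top A\epsilon)\le\kappa|A|^2$ for every matrix $A$.

(iii) $\|f_0\|_s<\infty$ for an integer $s\ge3$.

(iv) $E(G_0G_0^\top)=I$, and $f_0'(B_0x)w$ is nonconstant on $\mathcal X$ for every vector $w\ne0$.

(v) The eigenvalues of $H$ lie in $[\lambda/\kappa,\kappa\lambda]$.

The variance bound in (ii) holds for any fixed error law with four moments. It also holds when $\Sigma^{-1/2}\epsilon$ has independent coordinates with bounded fourth moments. Apart from scaling, (iv) says that the ranks are minimal.

**Condition 2:**

(i) $a_T\to0$ and $a_TT^{s/r_2}\to\infty$.

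(ii) $Th^{r_2}\to\infty$, $h^s=o(a_T)$, $d\to\infty$ and $L^4(a_T+T^{-1})\to0$.

Tuning constants satisfying (ii) exist whenever (i) holds. If $a_T\asymp T^{-\gamma}$ with $0<\gamma<s/r_2$, one may take $h=(\log T/T)^{1/r_2}$ and $d\asymp\log T$ without knowing $\gamma$. In the formula for $h$, $\hat r_2$ may replace $r_2$.

### 3.1 Asymptotic Distribution of the Indices

Let $\psi(x)=v^\top\otimes f_0'(B_0x)$. Let $\Psi$ be its entrywise residual after projection in $L^2(\pi)$ onto the functions $\varphi(U)+\gamma^\top V$. Define
$$\tau=\operatorname{tr}\Sigma,\qquad W=H(H+\tau I/T)^{-1},\qquad \Xi=C^\top\Sigma C+T^{-1}\operatorname{tr}(\Sigma^2)I,$$
$$J=E(\Psi^\top WH\Psi),\qquad\Omega_T=T^{-1}J^{-1}E(\Psi^\top W\Xi W\Psi)J^{-1}.$$
The role of the regression error is played by
$$\eta_t=C^\top\epsilon_t+T^{-1}\sum_{i\ne t}G_0(X_i)\,\epsilon_i^\top\epsilon_t .$$

**Theorem 3.1** *Assume Conditions 1 and 2, with $\pi$ fixed. Then $P(\hat r_1=r_1,\hat r_2=r_2)\to1$, all eigenvalues of $\Omega_T$ are of order $a_T^2$, and*
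$$\hat b-b=J^{-1}E_T(\Psi^\top W\eta)+o_P(a_T).\tag{4}$$
*Moreover,*
$$\Omega_T^{-1/2}(\hat b-b)\xrightarrow{D}N(0,I),\qquad \hat\Omega-\Omega_T=o_P(a_T^2).$$
*The bound $\hat b-b=O_P(a_T)$ persists if $\pi$ is replaced by any sequence of densities satisfying Condition 1(i).*

### 3.2 Joint Distribution of the Parametric Part

Let $\tilde V=V-E(V|U)$, $\Lambda=E(\tilde V\tilde V^\top)$ and $\mathcal L(\Delta)=E(\psi\Delta\tilde V^\top)$.

**Theorem 3.2** *Assume Conditions 1 and 2. Let $\pi$, $C_1$ and $C_2$ be fixed, with $C_1$ invertible. Then*
$$\hat C^*-C^*=\langle\epsilon^{(2)}-C^*\epsilon^{(1)},G_0\rangle C_1^{-1}+o_P(T^{-1/2}),\tag{5}$$
$$\hat\Theta-\Theta=\langle\epsilon^{(1)}-C_1H^{-1}\eta,G_0\rangle\Gamma_0+C_1\{H^{-1}\langle\eta,\tilde V\rangle-\mathcal L(\hat b-b)\}\Lambda^{-1}+o_P(a_T+T^{-1/2}).\tag{6}$$
*The vector*
$$\Big(a_T^{-1}(\hat b-b),\ \ T^{1/2}\operatorname{vec}(\hat C^*-C^*),\ \ (a_T+T^{-1/2})^{-1}\operatorname{vec}(\hat D-D)\Big)$$
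*is asymptotically centred normal, in the following sense. Its leading term, obtained from (2) and (4)–(6), has a bounded covariance matrix, computable from (B.5) below. Along any subsequence on which that matrix converges, the vector tends to the corresponding normal law.*

### 3.3 Efficiency and Sharpness

Now let $\epsilon_t\sim N(0,\sigma^2I)$ with $\sigma$ fixed. Then
$$\Omega_T=\frac{\sigma^2}T\Big[E\Big\{\Psi^\top H\Big(H+\frac{m\sigma^2}TI\Big)^{-1}H\Psi\Big\}\Big]^{-1}.\tag{7}$$
Given a sequence $H=H_T$, let $\mathcal P_T(\delta)$ contain the models (1) with design density $\pi$ and
$$|B-B_0|+|\Gamma-\Gamma_0|+\|f-f_0\|_s\le\delta,\qquad|C^\top C-H|\le\delta\lambda.$$
Let $\mathcal P_T^+(\delta)$ also allow every design density $\pi'$ with $|\pi'-\pi|\le\delta\pi$. The infima below range over all estimators $\bar b$.

**Theorem 3.3** *Assume Condition 1 with these normal errors, and fix $0<\delta<1$.*

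*(a) Suppose $a_T\to0$. Let $l\ge0$ be bounded and continuous, with symmetric convex sublevel sets. Then, for $Z\sim N(0,I)$,*
$$\liminf_{T\to\infty}\ \inf_{\bar b}\sup_{\mathcal P_T(\delta)}E\,l\{\Omega_T^{-1/2}(\bar b-b)\}\ge E\,l(Z).$$
*Under Condition 2, the maximal risk of $\hat b$ tends to $E\,l(Z)$ as $T\to\infty$ and then $\delta\to0$.*

*(b) If $\liminf a_T>0$, then for some $c>0$,*
$$\liminf_{T\to\infty}\ \inf_{\bar b}\sup_{\mathcal P_T(\delta)}P(|\bar b-b|\ge c)\ge1/4.$$

*(c) If $a_TT^{s/r_2}\to0$, then for every $K>0$,*
$$\liminf_{T\to\infty}\ \inf_{\bar b}\sup_{\mathcal P_T^+(\delta)}P(|\bar b-b|\ge Ka_T)\ge1/2.$$

Some remarks help to interpret these results.

1. For fixed $m$ and $C$, Theorem 3.2 gives joint root-$T$ normality of all three coefficient matrices whenever $r_2<2s$. Chan, Li and Tong assume $s=3$, for which this covers $r_2\le5$.

2. For $r_1=1$, formula (7) is the fixed-dimension variance $\sigma^2\{TH\,E(\Psi^\top\Psi)\}^{-1}$ multiplied by $1+m\sigma^2/(TH)$. Theorem 3.3(a) shows that this inflation cannot be avoided.

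3. Suppose $\lambda\asymp1$ and $r_2<2s$. The error of $\hat b$ has order $T^{-1/2}$ for $m=O(T)$, and order $\sqrt m/T$ for $T\ll m\ll T^2$. If instead $\lambda\asymp m$, its order is $(mT)^{-1/2}$ as long as $m=o(T^{2s/r_2-1})$. Wald regions based on $\hat\Omega$ are asymptotically valid in all these cases.

4. The lower bounds concern loadings of unknown orientation. Further structure, such as sparsity, may permit better rates.

## 4 Conclusion

For independent data, normal inference on the PLRR indices remains possible after the loading matrix has ceased to be estimable, and (7) gives the exact cost for spherical normal errors.

Our results concern the estimator of §2 and say nothing about the kernel algorithm of Chan, Li and Tong. We need no derivatives of the design density, but we assume bounds on the density of the whole covariate, which they do not. We have not treated lagged responses, factors of unequal orders of strength, or the boundary case $a_T\asymp T^{-s/r_2}$.

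## A Identifiability and the Design Projections

**Lemma A.1** *The matrices $\Lambda$ and $E(\Psi^\top\Psi)$ are positive definite, and $\Psi$ is bounded. If $h\to0$ and $Th^{r_2}\to\infty$, the following also hold.*

*(a) Take a nonrandom set of $O(\log T)$ trial values tending uniformly to $b_0$. For some $c>0$, with probability tending to one, $\|Q_\beta\psi\Delta\|_T\ge c|\Delta|$ for all $\Delta$ and all $\beta$ in the set. Here $\pi$ may vary with $T$.*

*(b) For fixed $\pi$ and nonrandom $\beta\to b_0$,*
$$\|Q_\beta\psi-\Psi\|_T+\|(I-R_\beta)V-\tilde V\|_T=o_P(1).$$

**Proof:** For continuous $g$, put $g_\beta=g-E(g|B_\beta X)$. We first show that $E|g_\beta|^2$ is continuous at $b_0$. Write $g(x)=g^\circ(B_0x,v)$, with $g^\circ$ extended to be bounded and continuous. Then $g(X)-g^\circ(B_\beta X,V)\to0$ uniformly. The law of $(B_\beta X,V)$ converges in total variation, by continuity of translation in $L^1$. Hence $\inf_\varphi E|g^\circ(B_\beta X,V)-\varphi(B_\beta X)|^2$ converges, since the infimum may be restricted to $|\varphi|\le\sup|g^\circ|$.

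Now take $g=\psi\Delta-\gamma v$, where $\gamma$ is a matrix. Suppose $g$ is almost surely a function of $U$. Almost every slice $\{v:(u-B_0^*v,v)\in\mathcal X\}$, $u\in B_0\mathcal X$, has nonempty interior. So $f_0'(u)\Delta^*=\gamma$ on $B_0\mathcal X$, where $\operatorname{vec}\Delta^*=\Delta$. Condition 1(iv) then forces $\Delta=0$ and $\gamma=0$. This proves positive definiteness. Boundedness follows because $\Psi$ equals $\psi-E(\psi|U)$ minus a linear function of $\tilde V$.

By continuity, $E|g_\beta|^2\ge c(|\Delta|^2+|\gamma|^2)$ near $b_0$. The left side is an infimum of integrals, so comparison with the uniform density makes this bound uniform in $\pi$.

Given all the $B_\beta X_t$, the variables $g_\beta(X_t)$ are independent, centred and bounded. Therefore $\|R_\beta g_\beta\|_T^2$ has conditional mean $O(h^{-r_2}/T)=o(1)$ and conditional variance $O(1/T)$. Also, $E_T(g_\beta^\top g)$ has mean $E|g_\beta|^2$ and variance $O(1/T)$. Chebyshev's inequality gives
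$$E_T\{g_\beta^\top(I-R_\beta)g\}=E|g_\beta|^2+o_P(1)$$
simultaneously over the trial values. Applying this argument to a basis makes it uniform over $|\Delta|^2+|\gamma|^2=1$. By Cauchy–Schwarz, $\|(I-R_\beta)g\|_T$ is bounded below on that sphere. Minimizing over $\gamma$ proves (a).

For (b), take any continuous $g$, and a continuous $\varphi$ with $E|\varphi(U)-E(g|U)|^2<\varrho^2$. Then
$$E|E(g|B_\beta X)-\varphi(B_\beta X)|^2=E|g-\varphi(B_\beta X)|^2-E|g_\beta|^2<\varrho^2$$
for large $T$. Moreover $\|(I-R_\beta)\varphi(B_\beta X)\|_T\to0$ and $\|R_\beta g_\beta\|_T=o_P(1)$. Letting $\varrho\to0$ gives $\|R_\beta g-E(g|U)\|_T=o_P(1)$. Apply this to $\psi$ and $V$, and then regress $(I-R_\beta)\psi$ on $(I-R_\beta)V$. □

## B Some Bounds for the Errors

Put $\xi=\lambda+m/T=T\lambda^2a^2$, and let $E_X$ denote expectation given the design. The variables $|\epsilon_t|^2-\tau$ and $\epsilon_i^\top\epsilon_t$, $i<t$, are uncorrelated and have variances $O(m)$. For $A$ depending only on the design, it follows that
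$$E_X[\operatorname{tr}\{A(\mathbf E\mathbf E^\top-\tau I)\}]^2\lesssim m|A|^2.\tag{B.1}$$

Define the linear map
$$e(u)=\langle u,G\rangle C^\top\epsilon+T^{-1}(\mathbf E\mathbf E^\top-\tau I)u.$$
If $u$, $w$ and a projection $\Pi$ depend only on the design, then
$$E_X|\langle u,C^\top\epsilon\rangle|^2\lesssim\lambda^2a^2\|u\|_T^2,\qquad E_X|\langle e(u),w\rangle|^2\lesssim\lambda^2a^2\|u\|_T^2\|w\|_T^2,\tag{B.2}$$
$$E_X\|\Pi e(u)\|_T^2\lesssim\operatorname{rank}(\Pi)\lambda^2a^2\|u\|_T^2.\tag{B.3}$$
Here (B.2) follows from $|C^\top\Sigma C|\lesssim\lambda$ and (B.1). Summing it over an orthonormal basis gives (B.3).

The difference $e(G_0)_t-\eta_t$ equals $(\langle G_0,G\rangle-I)C^\top\epsilon_t+T^{-1}G_0(X_t)(|\epsilon_t|^2-\tau)$. Hence, for bounded $\alpha(X)$,
$$\langle e(G_0)-\eta,\alpha\rangle=o_P(\lambda a),\qquad\|e(G_0)-\eta\|_T^2=o_P(\xi).\tag{B.4}$$

For bounded vector functions $\alpha$ and $\omega$ of $X$, let $S=E_T(\alpha^\top\eta+\omega^\top\epsilon)$. Its linear and quadratic parts are uncorrelated, and direct calculation gives
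$$\operatorname{Var}S=\frac1TE\{(C\alpha+\omega)^\top\Sigma(C\alpha+\omega)\}+\frac{T-1}{T^3}\operatorname{tr}(\Sigma^2)\big[E|\alpha|^2+\operatorname{tr}\{(E\alpha G_0^\top)^2\}\big].\tag{B.5}$$

**Lemma B.1** *Assume Condition 1 and $a\to0$.*

*(a) If $\sup|\alpha|=O\{(\lambda a)^{-1}\}$ and $\sup|\omega|=O(T^{1/2})$, then $\operatorname{Var}S=O(1)$. Along any subsequence with $\operatorname{Var}S\to v_0$, we have $S\xrightarrow{D}N(0,v_0)$.*

*(b) $\langle\eta,\eta\rangle=\Xi+o_P(\xi)$.*

**Proof:** For an index set $\mathcal I$ and a uniformly bounded $\phi$ of fixed dimension, put $F_{\mathcal I}=T^{-1}\sum_{i\in\mathcal I}\epsilon_i\phi(X_i)^\top$. Separating diagonal from off-diagonal terms gives, in $L^2$ and uniformly in $\mathcal I$,
$$F_{\mathcal I}^\top\Sigma F_{\mathcal I}=\frac{\#\mathcal I}{T^2}\operatorname{tr}(\Sigma^2)E(\phi\phi^\top)+O\Big(\frac{\sqrt m}T+\frac m{T^{3/2}}\Big),\qquad c^\top\Sigma F_{\mathcal I}=O\Big(\frac{|c|}{\sqrt T}\Big).\tag{B.6}$$
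Here $c$ is any nonrandom vector. The first remainder is $o(\xi)$, because $\sqrt m/T\le\lambda a$. It also follows that $E|F_{\mathcal I}|^4\lesssim\xi^2$. Condition 1(ii) implies $E(c^\top\epsilon)^4\lesssim|c|^4$.

For (a), put $\bar\alpha=\lambda a\alpha$ and $\phi=(G_0^\top,\bar\alpha^\top)^\top$. Then $S=T^{-1/2}\sum_tc_t^\top\epsilon_t$, where
$$c_t=\xi^{-1/2}\Big\{C\bar\alpha(X_t)+F_{\{i<t\}}\binom{\bar\alpha(X_t)}{G_0(X_t)}\Big\}+T^{-1/2}\omega(X_t).$$
This is a martingale sum with $E|c_t|^4=O(1)$, so Lyapunov's condition holds. By (B.6) and $T\xi\to\infty$, the conditional mean of $c_t^\top\Sigma c_t$ given the past differs from its mean by $o(1)$ in $L^1$, uniformly in $t$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) proves (a).

For (b), take $\phi=G_0$ and split the sample into blocks of size of order $\sqrt T$. For $t$ in a block $\mathcal I$, replace $\eta_t$ by $(C+F_{\mathcal I^c})^\top\epsilon_t$. The mean squared change is $O(mT^{-3/2})=o(\xi)$.

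Given the data outside the block, the new variables are i.i.d. By (B.6), their second-moment matrix is $\Xi+o(\xi)$ in $L^1$, and their expected fourth moment is $O(\xi^2)$. Each block average of their outer products is therefore $\Xi+o(\xi)$ in $L^1$, uniformly over blocks. □

## C Proofs of Theorems 3.1 and 3.2

We use two facts about polynomials $g$ of degree at most $d$ on $\mathcal X$.

- Markov's inequality $\|\nabla g\|\lesssim d^2\|g\|$ holds in both $L^2$ and $L^\infty$ (Ditzian, 1992).
- Some such $g$ satisfies $\|G-g\|_\infty+d^{-1}\|\nabla(G-g)\|_\infty\lesssim d^{-s}$ (Bagby et al., 2002).

By the first fact, $|g|$ exceeds half its maximum on a set of volume $\gtrsim d^{-2n}$. Thus $\|g\|_\infty\lesssim L\|g\|_{L^2(\pi)}$. The sample Gram matrix of an orthonormal basis therefore has mean squared distance $O(L^3/T)$ from $I$. So we may work on a design event on which sample and population norms of these polynomials agree within a factor of two.

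The estimators $\hat b,\hat C^*,\hat\Theta,\hat\Omega$ are unchanged if $\hat G$ is rotated and $\hat H,\hat W$ are conjugated accordingly. We may therefore choose the rotation.

**Claim 1:** Both ranks are estimated consistently, and $\tilde B^*-B^*=O_P(1/d)$. After a rotation,
$$\hat H-H=o_P(\lambda),\qquad\hat W-W=o_P(|W|).$$
There are also polynomials $G^\circ,\psi^\circ$ of degree at most $d$, depending only on the design, with
$$\|G^\circ-G_0\|_T+\|\psi^\circ-\psi\|_T=o_P(1),\qquad\|\hat G-G^\circ\|_T+\|\hat\psi-\psi^\circ\|_T=o_P(1/L).\tag{C.1}$$

**Proof:** Put $F=\Phi^\top\mathbf G/T$. Polynomial approximation gives $F^\top F\to I$ in probability. Bounding each entry by (B.1) and (B.2) yields
$$T^{-2}\Phi^\top\mathbf Y\mathbf Y^\top\Phi=FHF^\top+(\tau/T)I+O_P(L\lambda a).$$
By Weyl's inequality, $\ell_j-\tau/T$ has order $\lambda$ for $j\le r_1$ and is $O_P(L\lambda a)$ otherwise. Since $L^2a\to0$, $\hat r_1$ is consistent.

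By the Davis–Kahan inequality, the rotated leading eigenvectors equal $F(F^\top F)^{-1/2}+O_P(La)$. This proves the assertions about $\hat H$ and $\hat W$.

Let $G^\circ$ be $(F^\top F)^{-1/2}$ times the sample polynomial projection of $G$. Define $\psi^\circ$ from $G^\circ$ as in Step 2. Then $\|\hat G-G^\circ\|_T=O_P(La)$, and the two polynomial facts give
$$\|\nabla\hat G-\nabla G^\circ\|_T=O_P(d^2La),\qquad\|\nabla G^\circ-(F^\top F)^{-1/2}\nabla G\|_T=O_P(d^{2-s}).$$
Since $d^2\lesssim L$, $L^4a\to0$ and $s\ge3$, this proves (C.1).

It also shows that the centred gradients in Step 2 are within $O_P(1/d)$ of
$$(F^\top F)^{-1/2}\{f'(BX_t)-E_Tf'(BX)\}B.$$
Stack these matrices and divide by $\sqrt T$. The rows of the result lie in the row space of $B$. By Condition 1(iv), its $r_2$th singular value is bounded away from zero with probability tending to one. Hence the eigenvalues in Step 2 beyond the $r_2$th are $O_P(d^{-2})$, and the leading eigenspace has error $O_P(1/d)$. □

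**Claim 2:** Let $\mathcal A$ be a random bilinear map from the polynomials of degree at most $d$ into a Euclidean space. Suppose that
$$E_X|\mathcal A(g,g')|^2\le c_T^2\|g\|_T^2\|g'\|_T^2$$
for arguments depending only on the design. Then, entrywise,
$$\mathcal A(\hat G,\hat\psi)=\mathcal A(G^\circ,\psi^\circ)+o_P(c_T).$$
Moreover, on an event that has probability tending to one and does not depend on $\mathcal A$, $|\mathcal A(\hat G,\hat\psi)|$ is bounded by a variable with second moment $O(c_T^2)$. The same holds for linear maps.

**Proof:** Expansion in an orthonormal basis gives $E_X\|\mathcal A\|_{\rm op}^2\le L^2c_T^2$. By (C.1), the substitution changes the value by at most $o_P(1)\|\mathcal A\|_{\rm op}/L$, where the $o_P(1)$ factor does not depend on $\mathcal A$. □

**Claim 3:** $\beta_{j_1}-b=O_P(a)$ and $\hat b-b=O_P(a)$.

**Proof:** Fix a nonrandom $\beta$ and put $\Delta=\beta-b$. Substituting (1) into Step 3 gives
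$$y=MG+e(u)-T^{-1}(\hat\tau-\tau)u,\qquad M=\langle u,G\rangle H+\langle u,C^\top\epsilon\rangle.\tag{C.2}$$
The last term of $y$ is annihilated by $Q_\beta$. By (B.2) and Claim 2, on a common event of probability tending to one,
$$|\langle u,C^\top\epsilon\rangle|+|\langle e(u),\operatorname{vec}\hat\Psi\rangle|\le\lambda Z_\beta,\qquad EZ_\beta^2\lesssim a^2.$$

Taylor's theorem gives, uniformly in $x$,
$$G(x)=\Gamma v+f(B_\beta x)-\psi(x)\Delta+O\{|\Delta|^2+o(1)|\Delta|\}.\tag{C.3}$$
The function $f(B_\beta x)$ is within $O(h^s)$ of a piecewise polynomial. Therefore, for some $\delta_T=o_P(1)$ not depending on $\beta$,
$$\|Q_\beta G+\hat\Psi\Delta\|_T\lesssim(\delta_T+|\Delta|)|\Delta|+h^s.$$
Since $\langle u,G\rangle=\langle\hat G,G\rangle-\langle\hat G,Q_\beta G\rangle$, we also have $|M-\hat H|\lesssim\lambda(\delta_T+|\Delta|+Z_\beta)$.

Wherever Lemma A.1(a) applies, Claim 1 gives $|\hat J^{-1}||\hat W|\lesssim1/\lambda$. Consequently
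$$N(\beta)-b=\hat J^{-1}E_T\{\hat\Psi^\top\hat We(u)\}+O\{(\delta_T+|\Delta|+Z_\beta)(|\Delta|+h^s)+h^s\},\tag{C.4}$$
and the first term on the right is $O(Z_\beta)$.

Put $j_T=\lfloor\log_2(1/a)\rfloor$, which is $O(\log T)$ by Condition 2(i). Let $q=\dim b$, and let $\mathcal B_j$ contain the level-$j$ grid points within $\sqrt q\,2^{-j}$ of $b$. These sets have bounded size. Lemma A.1(a) applies to their union over $j_0\le j\le j_T$, and Claim 1 gives $P(\beta_{j_0}\in\mathcal B_{j_0})\to1$.

For a small constant $c>0$ and an integer $i\ge0$,
$$\sum_{j=j_0}^{j_T-i}\ \sum_{\beta\in\mathcal B_j}P(Z_\beta>c2^{-j})\lesssim\sum_{j\le j_T-i}4^ja^2\lesssim4^{-i}.$$
Outside these events and an event of vanishing probability, (C.4) gives $|N(\beta)-b|\le\sqrt q\,2^{-j-2}$ on $\mathcal B_j$. Rounding adds at most the same amount. By induction,
$$P(\beta_{j_T-i}\in\mathcal B_{j_T-i})\ge1-O(4^{-i})-o(1).$$

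By Claim 1, $|j_1-j_T|$ is bounded by a constant with probability tending to one. For fixed $i$, only boundedly many updates therefore remain, each on a grid with mesh of order $a$.

A ball of radius $Ka$ contains boundedly many points of such a grid. Hence (C.4) carries an $O_P(a)$ error at one update into an $O_P(a)$ error at the next. Letting $i\to\infty$ proves the claim. □

So far the normalization of $G$ has entered only through $\langle G,G\rangle\to I$. If $\pi$ varies with $T$, this can be arranged along subsequences by a fixed linear change of $G$ and $C$. Lemma A.1(b) has not been used. This proves the last assertion of Theorem 3.1.

**Proof of Theorem 3.1:** With arbitrarily high probability, $\beta_{j_1}$ belongs to a nonrandom set of bounded size within $O(a)$ of $b$. It therefore suffices to treat a nonrandom sequence $\beta=b+O(a)$.

By (C.1), (C.3) and Lemma A.1(b),
$$\|P_\beta G^\circ-G_0\|_T+\|Q_\beta\psi^\circ-\Psi\|_T=o_P(1),\qquad\hat J-J=o_P(|J|).\tag{C.5}$$
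In the leading term of (C.4), first use Claim 2 to replace $(\hat G,\hat\psi)$ by $(G^\circ,\psi^\circ)$. Then use (B.2) and (C.5) to replace their projections by $(G_0,\Psi)$. Finally apply (B.4). This proves (4).

We have $E(\Psi_iG_0^\top)=0$ for each column $\Psi_i$ of $\Psi$. By (B.5), the leading term of (4) therefore has covariance $\Omega_T+o(a^2)$. The eigenvalues of $\Xi$ have order $\xi$, and $W$ has bounded condition number. So those of $\Omega_T$ have order $\xi/(T\lambda^2)=a^2$. Lemma B.1(a) now gives the normal limit.

For the covariance estimate, write $Q_\beta y=MQ_\beta G+Q_\beta e(u)$. The first term has sample norm $O_P(\lambda a)=o_P(\xi^{1/2})$. Claim 2, (B.3), (B.4) and (C.5), with $\operatorname{rank}P_\beta=o(T)$, give $\|Q_\beta e(u)-\eta\|_T=o_P(\xi^{1/2})$. By Lemma B.1(b), $\hat\Xi=\Xi+o_P(\xi)$. Hence $\hat\Omega=\Omega_T+o_P(a^2)$. □

**Proof of Theorem 3.2:** Again fix $\beta=b+O(a)$. Since $\|Q_\beta G\|_T=O(a)$, expanding $\hat\tau$ and using (B.1) gives
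$$\hat\tau-\tau=O_P\{(m/T)^{1/2}+\lambda a^2+a(\lambda/T)^{1/2}\}=o_P(T\lambda a).$$
Also $M=H+o_P(\lambda)$ and $\langle G,u\rangle=I+o_P(1)$. The substitutions used for (4) now give
$$\langle Y^{(i)},u\rangle=C_i\langle G,u\rangle+\langle\epsilon^{(i)},G_0\rangle+o_P(T^{-1/2}),\qquad i=1,2,$$
$$\langle y,u\rangle=M\langle G,u\rangle+\langle\eta,G_0\rangle+o_P(\lambda a).$$
The first line proves (5). Together the two lines give
$$\langle Y^{(1)},u\rangle\langle y,u\rangle^{-1}M=C_1+\langle\epsilon^{(1)}-C_1H^{-1}\eta,G_0\rangle+o_P(a+T^{-1/2}).$$

By (C.2) and (C.3), the dependent variable in Step 4 equals
$$M\Gamma V+Mf(B_\beta X)-H\psi(\hat b-b)+e(u),$$
up to $o_P(\lambda a)$ in sample norm. Regressing on $(I-R_\beta)V$ and using Lemma A.1(b) gives
$$M^{-1}\hat\Gamma=\Gamma+\{H^{-1}\langle\eta,\tilde V\rangle-\mathcal L(\hat b-b)\}\Lambda^{-1}+o_P(a).$$
Multiplying the two expansions proves (6).

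The map $(\Theta,B^*)\mapsto D$ is smooth. Thus every linear combination of the normalized leading terms has the form treated in Lemma B.1(a). The Cramér–Wold device completes the proof. □

## D Proof of Theorem 3.3

Rescale so that $\sigma=1$. We use two choices of $C$: a fixed matrix with $C^\top C=H$, or a random matrix with independent $N(0,H/m)$ rows. The random choice satisfies $E|C^\top C-H|^2\lesssim\lambda^2/m$.

For (a) and (c), pass to subsequences on which $m$ is bounded or $m\to\infty$. Use the fixed choice in the first case and the random choice in the second. The prior mass outside the parameter class then tends to zero, and this does not affect limits of bounded risks.

Given the design, let $\mathbb P_z$ be the law of $\mathbf Y$ with factor values $G_0(X_t)+z_t$, after integrating out $C$. Put
$$\mathsf L_z=d\mathbb P_z/d\mathbb P_0,\qquad[z,z']=\sum_tz_t^\top WHz_t'.$$
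The eigenvalues of $WH$ have order $(Ta^2)^{-1}$.

**Claim 4:** Suppose $a\to0$ and $\langle G_0,G_0\rangle\to I$. Consider finitely many sequences with $\|z\|_T=O(a)$. Then $\mathbb E_0(\mathsf L_z\mathsf L_{z'})$ is bounded for large $T$. If also $\langle z,G_0\rangle=o(a)$ for each sequence, then
$$\mathbb E_0(\mathsf L_z\mathsf L_{z'})=e^{[z,z']}+o(1).$$
In that case the $\log\mathsf L_z$ are jointly asymptotically normal under $\mathbb P_0$, with means $-[z,z]/2$ and covariances $[z,z']$.

**Proof:** For bounded $m$, these are the usual normal shift formulas, because $WH=H+o(\lambda)$.

Now let $m\to\infty$. The columns of $\mathbf Y$ are i.i.d. $N(0,S_z)$, where
$$S_z=I+(\mathbf G_0+\mathbf z)H(\mathbf G_0+\mathbf z)^\top/m.$$
Let $A_z=S_0^{-1/2}(S_z-S_0)S_0^{-1/2}$ and $\mathbf K=m^{-1/2}S_0^{-1/2}\mathbf G_0H$. The matrix inversion formula gives
$$\mathbf K^\top\mathbf K=H\{H+m(\mathbf G_0^\top\mathbf G_0)^{-1}\}^{-1}H=WH+o(|WH|).$$
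Furthermore,
$$\sqrt m\,A_z=S_0^{-1/2}\mathbf z\mathbf K^\top+\mathbf K\mathbf z^\top S_0^{-1/2}+O(T\lambda a^2/\sqrt m).$$
The remainder is $O(m^{-1/2}+a)=o(1)$, so $|A_z|=O(m^{-1/2})$.

If $\langle z,G_0\rangle=o(a)$, the projection of $\mathbf z$ on the columns of $\mathbf G_0$ contributes $o(1)$ to this expansion. On the orthogonal complement of those columns, $S_0$ is the identity. Hence
$$\tfrac m2\operatorname{tr}(A_zA_{z'})=[z,z']+o(1).$$

Gaussian integration gives $\mathbb E_0(\mathsf L_z\mathsf L_{z'})=\det(I-A_zA_{z'})^{-m/2}$, which proves the first two assertions. Finally, with $w_j$ independent standard normal vectors,
$$\log\mathsf L_z=\tfrac12\sum_{j\le m}(w_j^\top A_zw_j-\operatorname{tr}A_z)-\tfrac m4\operatorname{tr}A_z^2+o_P(1).$$
The summands have fourth moments $O(m^{-2})$, so Lyapunov's theorem applies. □

**Proof of (a):** Fix $\varrho>0$. For each column $\psi_i$ of $\psi$, choose a matrix $\gamma_i$ and a function $\varphi_i$ with $\|\varphi_i\|_s<\infty$, such that $\chi_i=\psi_i-\varphi_i(U)-\gamma_iV$ satisfies
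$$E|\chi_i-\Psi_i|^2\le\varrho^2,\qquad E(\chi_iG_0^\top)=0.$$
Smooth approximation gives the first property. Subtracting $E(\chi_iG_0^\top)G_0$ then gives the second and preserves the first.

Consider the PLRR submodel with $b=b_0+\Delta$ and
$$G_\Delta(x)=\Gamma_0v+f_0(B_{b_0+\Delta}x)-\sum_i\Delta_i\{\varphi_i(B_{b_0+\Delta}x)+\gamma_iv\}.\tag{D.1}$$
It satisfies $G_\Delta-G_0=\chi\Delta+O(|\Delta|^2)$.

Put $\Delta=\Omega_T^{1/2}\theta$ for fixed $\theta$. By the strong law, Claim 4 applies for almost every design sequence. Along a further subsequence, the experiments indexed by $\theta$ therefore converge to a normal shift experiment. By (7), its information matrix is $I_\varrho=I+O(\varrho)$.

The Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the limiting maximal risk below by the expected loss under $N(0,I_\varrho^{-1})$. Letting $\varrho\to0$ gives the lower bound.

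For attainment, Theorem 3.1 applies to every sequence of models in $\mathcal P_T(\delta_T)$ with $\delta_T\to0$. Along such a sequence its covariance differs from (7) by $o(a^2)$. □

**Proof of (b):** Here $T\lambda\lesssim\sqrt m$. Compare $b_0$ with $b_0+\Delta$, keeping $\Gamma_0$ and $f_0$. Then $\|z\|_T\lesssim|\Delta|$.

Choose $m_0$ such that, for $m\ge m_0$, the random $C$ satisfies $|C^\top C-H|\le\delta\lambda$ with probability at least $15/16$. For these $m$, since $S_z,S_0\ge I$, the Kullback–Leibler divergence is at most
$$\tfrac m2|S_z-S_0|^2\lesssim T^2\lambda^2|\Delta|^2/m\lesssim|\Delta|^2.$$
For $m<m_0$ use the fixed $C$. The divergence is then $O(T\lambda|\Delta|^2)=O(|\Delta|^2)$.

Take $\Delta\ne0$ fixed, with $|\Delta|\le\delta$, and so small that the total variation distance is at most $1/4$. Every estimator then errs by at least $|\Delta|/2$ with average probability at least $3/8$. Removing the exceptional prior mass leaves more than $1/4$. □

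**Proof of (c):** Choose $\rho$ with $a^{1/s}\ll\rho\ll T^{-1/r_2}$. Take a smooth $\phi$ supported in $[-1,1]^{r_2}$ with $\sum_{k\in\mathbb Z^{r_2}}\phi^2(\cdot-k)=1$. With $\varsigma_k$ independent and uniform on $\{-1,1\}^{r_1}$, define
$$\zeta(u)=\sum_k\varsigma_k\phi(u/\rho-k),\qquad\pi_\zeta(x)=\pi(x)\{1+c\,\Psi_1(x)^\top\zeta(B_0x)\}.$$
Since $E(\Psi_1|U)=0$, the function $\pi_\zeta$ integrates to one and leaves the law of $U$ unchanged. For small fixed $c>0$ it is an admissible density.

Under each of two hypotheses, draw $\zeta$ and sample the design from $\pi_\zeta$.

- Under the first, $b=b_0$, $\Gamma=\Gamma_0$ and $f=f_0+2Ka\zeta/c$. Then $\|f-f_0\|_s=O(a\rho^{-s})\to0$.
- Under the second, the factor is (D.1) with $\Delta=(2Ka,0,\dots,0)^\top$.

The design has the same marginal law under both hypotheses. For bounded $g$, the difference $\int g\pi_\zeta-\int g\pi$ has mean zero and variance $O(\rho^{r_2})$. Sample means therefore still converge in probability to their expectations under $\pi$.

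Call $t$ isolated if no other $U_i$ lies within sup-distance $2\rho$ of $U_t$. The expected fraction of other indices is $O(T\rho^{r_2})\to0$. The posterior of the signs given the design is proportional to
$$\prod_t\{1+c\,\Psi_1(X_t)^\top\zeta(U_t)\}.$$
The signs entering an isolated $\zeta(U_t)$ occur in no other factor. Under the prior, $E\{\zeta(u)\zeta(u)^\top\}=I$. The isolated values are thus conditionally independent, with means $c\,\Psi_1(X_t)$.

Put $z^\zeta=2Ka\zeta(U)/c$, $z^*=2Ka\Psi_1$ and $z^\Delta=G_\Delta-G_0$. For independent posterior draws $\zeta$ and $\zeta'$, Chebyshev's inequality gives
$$[z^\zeta,z^{\zeta'}]=[z^*,z^*]+o_P(1),\qquad[z^\zeta,z^\Delta]=[z^*,z^\Delta]+o_P(1),\qquad\langle z^\zeta,G_0\rangle=o_P(a).$$

Let $\bar{\mathsf L}$ be the posterior mean of $\mathsf L_{z^\zeta}$. Claim 4 and bounded convergence give
$$\mathbb E_0(\bar{\mathsf L}-\mathsf L_{z^\Delta})^2=e^{[z^*,z^*]}-2e^{[z^*,z^\Delta]}+e^{[z^\Delta,z^\Delta]}+o_P(1)\le c_K\varrho+o_P(1),$$
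where $c_K$ does not depend on $\varrho\le1$. The total variation distance between the hypotheses is therefore asymptotically at most $(c_K\varrho)^{1/2}$. Their values of $b$ are $2Ka$ apart. The two-point testing bound, followed by $\varrho\to0$, proves (c). □
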